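# Globally convergent multigrid method for quasi-linear obstacle problems on uniform grids, without a contraction condition

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider two-obstacle problems for the Laplacian with a nonlinear convection term in divergence form, discretized by a monotone two-point scheme on a uniform grid with $N$ nodes in dimension $d\ge2$. The obstacles take values in $[0,1]$ and the flux has a Lipschitz derivative with respect to the unknown. No smallness is assumed. We give a globally convergent multigrid method whose cost, in exact arithmetic, is $N\log(2/\varepsilon)$ times a polynomial in $\log N$ and in the bounds for the derivatives of the flux, where $\varepsilon$ is the error in the maximum norm. The stability constant of the problem can be exponential in the same bounds. Smooth, uniformly positive scalar diffusion coefficients $a(x,u)$ are also covered.

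## 1 Introduction

Badea [2008] and Badea [2016] solve inequalities of the form $\langle F'(u)+T(u),v-u\rangle\ge0$ by freezing the argument of $T$ and applying Schwarz or multigrid iterations to what remains. The Lipschitz constant of $T$ has to be small compared with the ellipticity constant of $F$; in the second paper their ratio must be below $1/2$. For a general $T$ some restriction is to be expected, because the problem contains the computation of Brouwer fixed points (Hirsch et al. [1989]). However, the setting is motivated by quasi-linear problems, such as the obstacle problem for

$$-\operatorname{div}(a(x,u)\nabla u)+\operatorname{div}B(x,u)=f. \tag{1}$$

These obey a comparison principle and are uniquely solvable for data of any size. The question is whether they can also be solved efficiently for data of any size.

The operator in (1) is in general not monotone and has no potential, so the theory of damped fixed-point iterations for strongly monotone operators (see Brunner et al. [2026], for instance) does not apply. Nonlinear Gauss–Seidel methods converge for monotone discretizations (Rheinboldt [1970]), but they slow down under refinement. The estimates for multilevel Newton and two-grid methods (Bank and Rose [1982], Xu [1996]) depend on the norm of the inverse of the linearized operator, which can be exponentially large in the size of the nonlinear term (Remark 1). Bueler and Farrell [2023] propose a multilevel method for general nonlinear inequalities and study it numerically. Nearly linear complexity without any smallness is known for linear systems with directed graph Laplacians (Cohen et al. [2018]) and for the symmetric one-obstacle problem on graphs (Chen et al. [2021]).

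In this paper we remove the contraction condition for monotone two-point discretizations of $-\Delta u+\operatorname{div}B(x,u)$ on uniform grids in dimension $d\ge 2$, with arbitrary obstacles between $0$ and $1$. Let $\gamma$ bound the derivative of the discrete flux with respect to $u$, and let $\gamma_1$ be a Lipschitz constant of this derivative. Starting from any feasible point, our method reaches the error $\varepsilon$ in the maximum norm in

$$N(\gamma\log N)^{C}\bigl(\gamma_1\log(2\gamma_1)+\log(1/\varepsilon)\bigr)$$

exact arithmetic operations and flux evaluations, where $C$ depends only on $d$ (Theorem 3). Corollary 1 gives the corresponding result for (1). To our knowledge, no bound that is both nearly linear in $N$ and polynomial in the size of the nonlinear term was known for these inequalities. The exponent $C$ is large, and we make no claim about practical performance.

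The method rests on two facts. First, if errors are divided by the positive null vector of a linearized operator, then freezing the nonlinear remainder is a contraction on a box whose width is only polynomially small, whatever the contact set is. Second, there is a path of solutions from a contractive problem to the given one whose length in the maximum norm is polynomial, although its speed may be exponential. The path is therefore covered by polynomially many such boxes, with a bound independent of the mesh.

Several tools come from elsewhere. Scaling by a stationary vector, and comparing the scaled operator with its symmetric part, are used for linear systems by Cohen et al. [2016]. Lemma 5 is a mesh-independent analogue, with obstacles, of the entrywise perturbation bounds for Markov chains of O'Cinneide [1993]. The inner solver in Section 4 adapts the elimination and compression of convex nodal functions of Chen et al. [2021] to a recursion of the type of Axelsson and Vassilevski [1989].

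Section 2 presents the algorithm and proves its convergence under three assumptions. Section 3 proves that these assumptions always hold and estimates their constants. Section 4 describes the multigrid cycle and gives the total cost.

## 2 Abstract convergence results

Let $d\ge2$, $h=2^{-J}$ with $J\ge3$, and let $\mathcal N=(h\mathbb Z/\mathbb Z)^d$ be the periodic grid with $N=h^{-d}$ nodes. We write $x\sim y$ for neighbouring nodes, $\langle v,w\rangle=\sum_x v(x)w(x)$ and $\|v\|_1=h^d\sum_x|v(x)|$. The letters $C,c$ denote positive constants depending only on $d$. For numbers $q_{xy}$ attached to the ordered pairs of neighbours, let

$$(\operatorname{div}q)(x)=\sum_{y\sim x}(q_{xy}-q_{yx}).$$

The usual difference Laplacian is then given by $-\Delta v=\operatorname{div}(h^{-2}v(x))$.

We fix a node $x_0$. Given a grid function $g$, summation along a spanning tree rooted at $x_0$ produces, in $CN$ operations, a $q$ with $|q_{xy}|\le N\|g\|_\infty$ and $\operatorname{div}q=g$ away from $x_0$. The equality also holds at $x_0$ if $\sum g=0$. We call this *routing* $g$.

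The nonlinear term is $T(v)=\operatorname{div}\bigl(h^{-1}\beta_{xy}(v(x))\bigr)$. We assume that $\beta_{xy}\in C^1[0,1]$ and, for some $\gamma\ge4$ and $\gamma_1\ge1$,

$$|\beta_{xy}'|\le\gamma,\qquad h\beta_{xy}'\ge-\tfrac12,\qquad|\beta_{xy}'(s)-\beta_{xy}'(t)|\le\gamma_1|s-t|. \tag{2}$$

The second condition makes the scheme monotone. Central differences for $\operatorname{div}B(x,u)$ correspond to $\beta_{xy}(s)=B(x,s)\cdot(y-x)/(2h)$ and satisfy it if $\gamma h\le1/2$. The Engquist–Osher upwind flux has $\beta'_{xy}\ge0$ and satisfies it for every $h$.

By a *box* we mean a set $\{v:\varphi\le v\le\psi\}$ with finite $\varphi\le\psi$ and $\varphi(x_0)=\psi(x_0)$. Let $K$ be a box with $0\le\varphi\le\psi\le1$ and let $f$ be any grid function. For $\sigma\ge0$ we consider

$$u_\sigma\in K:\quad\langle-\Delta u_\sigma+T(u_\sigma)+\sigma u_\sigma-f,\;v-u_\sigma\rangle\ge0\quad\text{for all }v\in K. \tag{3}$$

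Our aim is to compute $u=u_0$. Dirichlet problems on arbitrary grid domains are included, by taking $\varphi=\psi$ outside the domain.

An inequality on a box is a nodewise condition: the residual is $\le0$ where the solution exceeds $\varphi$, and $\ge0$ where it is below $\psi$. Hence, if $v,v'$ solve inequalities on the same box with residuals $R,R'$, then

$$(v-v')(R-R')\le0\quad\text{at every node.} \tag{4}$$

A *drift* is a family $b=(b_{xy})$ with $|b_{xy}|\le\gamma+1$ and $hb_{xy}\ge-5/8$. We set

$$p_{xy}=h^{-2}+h^{-1}b_{xy},\qquad L_bv=\operatorname{div}(p_{xy}v(x)).$$

**Lemma 1.** *Problem (3) has a unique solution. If $0\le\sigma'\le\sigma$, then $e=u_{\sigma'}-u_\sigma\ge0$, and there is a drift $b$ such that*

$$e\,\bigl(L_be-(\sigma-\sigma')u_\sigma\bigr)\le0\quad\text{at every node.} \tag{5}$$

*Proof.* Existence follows from Brouwer's theorem. Take any solutions $u_\sigma,u_{\sigma'}$, and let $b_{xy}$ be the divided difference of $\beta_{xy}$ between their values at $x$. Then (4) gives (5), after dropping the term $\sigma'e^2$.

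Suppose that $S=\{e<0\}$ is not empty. By (5), $L_be\ge0$ on $S$. Since $x_0\notin S$, some edge leaves $S$, and so
$$\sum_{x\in S}L_be(x)=\sum_{x\in S,\;y\notin S,\;x\sim y}\bigl(p_{xy}e(x)-p_{yx}e(y)\bigr)<0,$$
a contradiction. The case $\sigma'=\sigma$ gives uniqueness. ∎

By the Perron–Frobenius theorem, each drift $b$ has a unique $\rho>0$ with $L_b\rho=0$ and $\rho(x_0)=1$. We call $(b,\rho)$ a *balanced pair*. For such a pair, let

$$c_{xy}=p_{xy}\rho(x),\qquad\omega_{xy}=\tfrac12(c_{xy}+c_{yx}),\qquad j_{xy}=\tfrac12(c_{xy}-c_{yx}),\qquad Mz=L_b(\rho z).$$

Then $\langle Mz,w\rangle=E(z,w)+S(z,w)$, where, summing over unordered edges,

$$E(z,w)=\sum\omega_{xy}(z(x)-z(y))(w(x)-w(y)),\qquad S(z,w)=\sum j_{xy}(z(x)+z(y))(w(x)-w(y)).$$

Since $\sum_{y}j_{xy}=0$ at each node, we have $S(z,z)=0$. Thus $S$ is antisymmetric and $\langle Mz,z\rangle=E(z,z)$.

Let $\sigma_0=64d\gamma^2$. We make the following assumptions, with constants $C_1,\dots,C_4\ge1$.

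**Assumption 1.** *Every balanced pair satisfies $C_1^{-1}\le\rho\le C_1$.*

**Assumption 2.** *Every balanced pair has the following two properties.*

1. *$|\langle Mz,w\rangle|\le C_2E(z,z)^{1/2}E(w,w)^{1/2}$ for all $z,w$.*
2. *If $z(x_0)=0$, $|q_{xy}|\le\theta\rho(x)/h$ and $z\,(Mz+\operatorname{div}q)\le0$ at every node, then $\|z\|_\infty\le C_3\theta$.*

**Assumption 3.** *For $0\le\sigma'\le\sigma$,*
$$\|u_{\sigma'}-u_\sigma\|_\infty\le C_4\bigl(\|u_{\sigma'}-u_\sigma\|_1+(\sigma-\sigma')/\sigma_0\bigr).$$

Routing $-(\sigma-\sigma')u_\sigma$ in (5), and applying the second part of Assumption 2 to $e/\rho$, we also obtain

$$\|u_{\sigma'}-u_\sigma\|_\infty\le NC_1^2C_3|\sigma-\sigma'|. \tag{6}$$

Only the logarithm of this constant will enter the cost. We write

$$\ell=\log(N\gamma C_1C_2C_3),\qquad\eta=\frac1{2C_3},\qquad\mu=(NC_1)^{-2},\qquad\|z\|_\tau^2=E(z,z)+\tau\langle\rho z,z\rangle .$$

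Since $\omega_{xy}\ge C_1^{-1}$, summation along paths from $x_0$ gives

$$\mu\langle\rho z,z\rangle\le E(z,z)\quad\text{if }z(x_0)=0. \tag{7}$$

For $\mu\le\tau\le\sigma_0+1$, the eigenvalues of the quadratic form $\|\cdot\|_\tau^2$ lie in $[e^{-C\ell},e^{C\ell}]$.

The algorithms are built from approximate solutions of symmetric obstacle problems. Suppose we are given a balanced pair, $\tau\in[\mu,\sigma_0+1]$, a box $Z$, a point $z\in Z$ and a grid function $g$. Let $z^*$ minimize $\frac12\|\cdot\|_\tau^2+\langle g,\cdot\rangle$ on $Z$. A *basic step* from $z$ computes $\hat z\in Z$ with

$$\|\hat z-z^*\|_\tau\le\frac1{32C_2^2}\|z-z^*\|_\tau . \tag{8}$$

It is carried out by multigrid in Section 4.

The first algorithm is local. Its data are a balanced pair $(b,\rho)$, a number $\sigma\in[0,\sigma_0]$, a right-hand side $f$, any box $K'=[\varphi',\psi']$, and any $C^1$ functions $\beta_{xy}$ such that

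$$|\beta'_{xy}(s)-b_{xy}|\le\eta\quad\text{for }\varphi'(x)\le s\le\psi'(x). \tag{9}$$

We put $T_b(v)=\operatorname{div}\bigl(h^{-1}(\beta_{xy}(v(x))-b_{xy}v(x))\bigr)$, so that $-\Delta+T=L_b+T_b$.

**Algorithm 1.** *Choose $v^0\in K'$. Given $v^n$, set $z^0=v^n/\rho$ and proceed as follows.*

1. *For $k=0,\dots,\kappa-1$, obtain $z^{k+1}$ by a basic step from $z^k$ for the minimization, over the box $K'/\rho$, of*
$$z\mapsto\tfrac12\|z-z^k\|_{\sigma+\mu}^2+\frac1{2C_2^2}\bigl\langle Mz^k+\sigma\rho z^k+T_b(v^n)-f,\;z\bigr\rangle .$$
2. *Set $v^{n+1}=\rho z^\kappa$.*

**Theorem 1.** *Let Assumptions 1 and 2 and condition (9) hold, and let $\kappa=\lceil CC_2^2\ell\rceil$ with $C$ large enough. Then (3), with $K'$ in place of $K$, has a unique solution $v$, and*
$$\|(v^n-v)/\rho\|_\infty\le(3/4)^n\|(v^0-v)/\rho\|_\infty .$$

*Proof.* Let $\|\cdot\|=\|\cdot\|_{\sigma+\mu}$ and $V_0=\{z:z(x_0)=0\}$. This space contains the differences of the points of any box. By (7) and Assumption 2, the form of $M+\sigma\rho$ on $V_0$ has coercivity constant $1/2$ and continuity constant $C_2$.

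For $w\in K'$, let $\Phi(w)$ be the solution of the inequality on $K'$ with residual $L_b\Phi(w)+\sigma\Phi(w)+T_b(w)-f$. Because the inequality is nodewise, it is equivalent to a coercive inequality for $\Phi(w)/\rho$ on $K'/\rho$. So $\Phi$ is well defined.

By (4), $z=(\Phi(w)-\Phi(w'))/\rho$ satisfies $z(Mz+\operatorname{div}q)\le0$, where $\operatorname{div}q=T_b(w)-T_b(w')$. By (9), we can take $|q_{xy}|\le\eta|w(x)-w'(x)|/h$. The second part of Assumption 2 gives

$$\|(\Phi(w)-\Phi(w'))/\rho\|_\infty\le\tfrac12\|(w-w')/\rho\|_\infty . \tag{10}$$

The unique fixed point of $\Phi$ is the solution $v$.

With exact minimization, step 1 is the projection iteration of Lions and Stampacchia [1967] for $\Phi(v^n)/\rho$, with step length $t=1/(2C_2^2)$. Its contraction factor in $\|\cdot\|$ is at most
$$(1-t+t^2C_2^2)^{1/2}\le1-\frac1{8C_2^2}.$$
The inexactness (8) adds at most $2/(32C_2^2)$ to this factor. The norms $\|\cdot\|$ and $\|\cdot\|_\infty$ are equivalent up to $e^{C\ell}$, so after $\kappa$ steps
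$$\|(v^{n+1}-\Phi(v^n))/\rho\|_\infty\le\tfrac18\|(v^n-\Phi(v^n))/\rho\|_\infty .$$
Together with (10), this gives the factor $\frac12+\frac18\cdot\frac32<\frac34$. ∎

The same algorithm updates the balanced pair.

**Lemma 2.** *Let Assumptions 1 and 2 hold. Let $(b,\rho)$ be a balanced pair and let $b^*$ satisfy $|b^*|\le\gamma$, $hb^*\ge-1/2$ and $|b^*-b|\le\eta$. Then a balanced pair $(b^+,\rho^+)$ with $|b^+-b^*|\le\eta/4$ can be computed by $C\ell$ iterations of Algorithm 1 and $CN$ further operations.*

*Proof.* Apply Algorithm 1 with $\beta_{xy}(s)=b^*_{xy}s$, $f=0$ and $\sigma=0$, on the box given by $C_1^{-1}\le v\le C_1$ and $v(x_0)=1$. The solution is the normalized null vector of $L_{b^*}$. After $C\ell$ iterations we have a $\rho^+$ in this box with $\|L_{b^*}\rho^+\|_\infty\le\eta/(4NC_1)$.

This residual has sum zero, so routing gives a $q$ with $\operatorname{div}q=-L_{b^*}\rho^+$. Set $b^+_{xy}=b^*_{xy}+hq_{xy}/\rho^+(x)$. Then $L_{b^+}\rho^+=0$ and $|b^+-b^*|\le\eta/4$. In particular, $b^+$ is a drift. ∎

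We can now state the global algorithm. Let $\delta=\eta/(16\gamma_1)$, and write $\beta'(w)$ for the drift $\beta'_{xy}(w(x))$.

**Algorithm 2.** *Start from any point of $K$.*

1. *Using the pair $(0,1)$ and $\tau=\sigma_0$, repeatedly freeze the argument of $T$ in (3), with $\sigma=\sigma_0$, and make one basic step. Call $w^0$ the result of $\lceil C(\ell+\log\gamma_1)\rceil$ repetitions.*
2. *Starting from $(0,1)$, apply Lemma 2 with the targets $(i/I)\beta'(w^0)$, $i=1,\dots,I$, where $I=\lceil2\gamma/\eta\rceil$.*
3. *At stage $n\ge0$ we have $\sigma_n$, $w^n$ and a balanced pair. Let $K_n=\{v\in K:\|v-w^n\|_\infty\le8\delta\}$. To test a value $\sigma$, use Algorithm 1 to approximate the solution of (3) on $K_n$ within $\delta$ in the maximum norm. Accept $\sigma$ if the approximation is within $6\delta$ of $w^n$, and reject it otherwise.*
   - *Test $\sigma=0$. If it is accepted, go to step 4.*
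   - *Otherwise bisect $[0,\sigma_n]$. An accepted midpoint becomes the upper endpoint and a rejected one becomes the lower endpoint. Stop when the length is at most $\delta/(NC_1^2C_3)$.*
   - *Let $\sigma_{n+1}$ be the upper endpoint and $w^{n+1}$ its approximation. Apply Lemma 2 with the target $\beta'(w^{n+1})$ and pass to stage $n+1$.*
4. *Run Algorithm 1 on $K_n$ with $\sigma=0$.*

**Theorem 2.** *Let (2) and Assumptions 1–3 hold. Algorithm 2 reaches step 4 after at most $C\gamma_1C_3C_4$ stages. Steps 2 and 3 together use at most*
$$CC_3\ell\bigl(\gamma+\gamma_1C_4(\ell+\log\gamma_1)\bigr)$$
*iterations of Algorithm 1. The iterates of step 4 belong to $K$ and satisfy $\|v^k-u\|_\infty\le C_1^2(3/4)^k$.*

*Proof.* For the pair $(0,1)$ we have $E(w,w)=\langle-\Delta w,w\rangle$, and the Cauchy–Schwarz inequality gives
$$|\langle T(v)-T(v'),w\rangle|\le2\sqrt d\,\gamma\,\langle v-v',v-v'\rangle^{1/2}E(w,w)^{1/2}\le\tfrac14\|v-v'\|_{\sigma_0}\|w\|_{\sigma_0}.$$
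Thus step 1 takes place in the contractive regime of Badea [2016]. By (8), each repetition at least halves the error in $\|\cdot\|_{\sigma_0}$. Hence $\|w^0-u_{\sigma_0}\|_\infty\le\delta$ if $C$ is large enough.

In step 2, each target is within $\eta/2+\eta/4$ of the current drift $b$, so Lemma 2 applies. Therefore the following relations hold for $n=0$:

$$\|w^n-u_{\sigma_n}\|_\infty\le\delta,\qquad|b-\beta'(w^n)|\le\eta/4. \tag{11}$$

Assume (11) at stage $n$. Since $8\delta\gamma_1=\eta/2$, condition (9) holds on $K_n$. Let $v_\sigma$ be the solution on $K_n$.

If $\sigma$ is accepted, then $\|v_\sigma-w^n\|_\infty\le7\delta$. The additional bounds defining $K_n$ are then inactive, so $v_\sigma=u_\sigma$. Conversely, if $\|u_\sigma-w^n\|_\infty\le5\delta$, then $v_\sigma=u_\sigma$ by uniqueness, and $\sigma$ is accepted.

At the end of the bisection the lower endpoint $\sigma$ has been rejected, so $\|u_\sigma-w^n\|_\infty>5\delta$. By (6) and (11),

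$$\|u_{\sigma_{n+1}}-u_{\sigma_n}\|_\infty\ge3\delta. \tag{12}$$

In particular $\sigma_{n+1}\neq\sigma_n$, so $\sigma_{n+1}$ was accepted. Since $w^{n+1}\in K_n$, Lemma 2 applies to the new target, and (11) holds at stage $n+1$.

By Lemma 1, the functions $u_{\sigma_n}$ increase with $n$, and they lie between $0$ and $1$. Thus $\sum_n\|u_{\sigma_{n+1}}-u_{\sigma_n}\|_1\le1$, and Assumption 3 gives
$$\sum_n\|u_{\sigma_{n+1}}-u_{\sigma_n}\|_\infty\le2C_4 .$$
In view of (12), there are at most $1+2C_4/(3\delta)$ stages. Each stage makes $C(\ell+\log\gamma_1)$ tests. Each test needs $C\ell$ iterations, because $K_n$ has width at most $16\delta$. Adding the applications of Lemma 2 gives the stated count.

In step 4 the value $\sigma=0$ has been accepted, so the solution on $K_n$ is $u$. The error estimate follows from Theorem 1 and Assumption 1. ∎

*Remark 1.* It is essential that $C_1$ enters the iteration counts only through its logarithm. Let $\gamma h\le1/2$, let $D(x)$ be the distance from $x$ to the plane $\{x_1=0\}$, and take $\beta_{xy}(s)=\gamma s(D(y)-D(x))/h$. The null vector is
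$$\rho(x)=\Bigl(\frac{1+\gamma h}{1-\gamma h}\Bigr)^{D(x)/h},\qquad\max\rho\ge e^\gamma .$$
Take $f=0$, the obstacles $0$ and $1$ off the plane, and a constant Dirichlet value on it. The value $0$ gives $u=0$, while the value $1/\max\rho$ gives $u=\rho/\max\rho$. So a change of at most $e^{-\gamma}$ in the data changes the solution by $1$.

## 3 Estimates of the constants

In this section we show that (2) implies Assumptions 1–3 with

$$C_1=e^{C\gamma},\qquad C_2=CJ\gamma^d,\qquad C_3=C\gamma^{d-1},\qquad C_4=C\gamma^d. \tag{13}$$

We call the grid *fine* if $\gamma h\le1/2$. Otherwise $N\le(2\gamma)^d$ and the estimates are elementary. On a fine grid, let $H$ be the power of $1/2$ with $1/(2\gamma)<H\le1/\gamma$. We partition the nodes into $H^{-d}\le(2\gamma)^d$ cubic *cells* of side $H$.

We shall use the semigroup $P_t=e^{t\Delta}$, extending grid functions periodically to $h\mathbb Z^d$. Its kernel is
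$$k_t(\xi)=\prod_{i=1}^de^{-2t/h^2}I_{\xi_i/h}(2t/h^2),$$
where the $I_n$ are the modified Bessel functions. They decrease with $|n|$ and satisfy $I_{n-1}(s)-I_{n+1}(s)=(2n/s)I_n(s)$. Hence

$$|k_t(\xi)-k_t(\xi')|\le\frac{h(|\xi|+h)}t\,k_t(\xi)\quad\text{for }\xi'\sim\xi. \tag{14}$$

For $r\ge h$ and any fixed $R$, we have the standard bounds

$$k_{r^2}(\xi)\le C(h/r)^de^{-2|\xi|/r}\ \text{ for all }\xi,\qquad k_{r^2}(\xi)\ge c_R(h/r)^d\ \text{ for }|\xi|\le Rr. \tag{15}$$

The first follows by shifting the contour in the Fourier integral by $2ih/r$ in each coordinate. The second follows from the local limit theorem (Lawler and Limic [2010], Chapter 2).

For $v\ge0$, let
$$D_tv(x)=h^{-1}\sum_\xi\sum_{\xi'\sim\xi}|k_t(\xi)-k_t(\xi')|\,v(x+\xi).$$
Summation by parts and a shift of the summation variable give, respectively,

$$|P_t\operatorname{div}q|\le D_tv\ \text{ if }|q_{xy}|\le v(x)/h,\qquad|P_tg(x)-P_tg(y)|\le hD_t|g|(x)\ \text{ if }x\sim y. \tag{16}$$

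With $W(\zeta)=\exp(-\sqrt{1+|\zeta|^2})$, estimates (14) and (15) imply

$$D_{r^2}v(x)\le Cr^{-1}(h/r)^d\sum_\xi W(\xi/r)v(x+\xi)\quad\text{for }r\ge h. \tag{17}$$

Since also $D_t1\le C/h$, we have $D_t1\le Ct^{-1/2}$ for all $t>0$.

**Lemma 3.** *Assumption 1 holds with $C_1=e^{C\gamma}$. On a fine grid, every balanced pair satisfies*

$$\rho(y)\le Ce^{C\gamma|x-y|}\rho(x)\ \text{ for all }x,y,\qquad|\rho(x)-\rho(y)|\le CJ\gamma h\,\rho(x)\ \text{ for }x\sim y. \tag{18}$$

*Proof.* The equation $L_b\rho(x)=0$ gives

$$\rho(y)\le C(1+\gamma h)\rho(x)\quad\text{for }x\sim y. \tag{19}$$

If the grid is not fine, this yields $\max\rho/\min\rho\le(C\gamma h)^{d/h}\le e^{C\gamma}$. If it is fine, Assumption 1 follows from (18), which we now prove.

Let $m(t)=\min(h^{-1},t^{-1/2})$ and $t_1=(c_1/\gamma)^2$, where $c_1$ is a small constant. We claim that

$$D_t\rho\le Cm(t)P_t\rho\quad\text{for }0<t\le t_1. \tag{20}$$

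By (19), $D_t\rho\le Ch^{-1}P_t\rho$ for every $t$. So it is enough to consider $t=r^2$ with $h/c_1\le r\le c_1/\gamma$.

We use a barrier, as in the doubling argument of Fabes and Stroock [1984]. The derivatives of $W$ up to order three are bounded by $CW$, and its continuous Laplacian is at least $W/2$ outside some ball of radius $R$. Fix $x$ and let $w(y)=W((y-x)/r)$. Taylor's formula, whose error here is $O(h/r+\gamma r)\,r^{-2}w(y)$, gives for small $c_1$
$$r^2\sum_{y'\sim y}p_{yy'}\bigl(w(y')-w(y)\bigr)\ge\tfrac14w(y)-C\,\mathbf 1_{\{|y-x|\le Rr\}}.$$
Multiply by $\rho(y)$ and sum over $h\mathbb Z^d$. The left side vanishes because $L_b\rho=0$. Thus $\sum w\rho\le C\sum_{|y-x|\le Rr}\rho(y)$, and (20) follows from (17) and the lower bound in (15).

Now $\Delta\rho=\operatorname{div}(h^{-1}b_{xy}\rho(x))$. By (16) and (20),
$$|\partial_tP_t\rho|=|P_t\Delta\rho|\le C\gamma m(t)P_t\rho .$$
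Since $\gamma\int_0^{t_1}m\le C$, it follows that $c\rho\le P_t\rho\le C\rho$ for $t\le t_1$. Again by (16) and (20), the values of $\log P_{t_1}\rho$ at neighbouring nodes differ by at most $C\gamma h$. These two facts prove the first inequality in (18).

For $x\sim y$ and $t\le t_1$, the semigroup property gives
$$|P_t\Delta\rho(x)-P_t\Delta\rho(y)|\le hD_{t/2}|P_{t/2}\Delta\rho|(x)\le C\gamma h\,m(t)^2\rho(x).$$
We have $\rho=P_{t_1}\rho-\int_0^{t_1}P_t\Delta\rho\,dt$ and $\int_0^{t_1}m^2\le CJ$. The second inequality follows. ∎

Thus, on a fine grid, $\rho$, $h^2c_{xy}$ and $h^2\omega_{xy}$ are comparable to one and the same number on any cube of side $3H$.

**Lemma 4.** *The first part of Assumption 2 holds with $C_2=CJ\gamma^d$.*

*Proof.* We have to bound $S$. Consider first an antisymmetric flow $j$ with $\sum_yj_{xy}=0$ on any graph with $n$ nodes. It is a nonnegative combination of simple directed cycles, all following the direction of $j$.

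On one cycle we may subtract a constant from $z$ in $\sum(z(x)+z(y))(w(x)-w(y))$. The modulus of this sum is therefore at most $2\sum|z(x)-z(y)|\sum|w(x)-w(y)|$. The Cauchy–Schwarz inequality, applied on each cycle and then over the cycles, gives

$$|S(z,w)|\le2n\Bigl(\sum|j_{xy}|(z(x)-z(y))^2\Bigr)^{1/2}\Bigl(\sum|j_{xy}|(w(x)-w(y))^2\Bigr)^{1/2}. \tag{21}$$

If the grid is not fine, we use (21) with $n=N$ and $|j_{xy}|\le\omega_{xy}$.

On a fine grid, let $s=H/h$. By (18), $|j_{xy}|\le CJ\omega_{xy}/s$. Let $\bar z$ be the function equal on each cell $Q$ to the mean $z_Q$ of $z$. Write $|z|_Q^2$ for the sum of $(z(x)-z(y))^2$ over the edges in $Q$, and $\partial Q$ for the outer layer of nodes of $Q$. For adjacent cubes $Q,Q'$ with $s$ nodes per side, the discrete Poincaré and trace inequalities read

$$\sum_Q(z-z_Q)^2\le Cs^2|z|_Q^2,\qquad\sum_{\partial Q}(z-z_Q)^2\le Cs|z|_Q^2,\qquad s^{d-2}(z_Q-z_{Q'})^2\le C|z|_{Q\cup Q'}^2. \tag{22}$$

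By antisymmetry,
$$S(z,w)=S(z-\bar z,w)-S(w-\bar w,\bar z)+S(\bar z,\bar w).$$

The first term is bounded by $CJE(z,z)^{1/2}E(w,w)^{1/2}$, by the first inequality in (22).

Only edges between cells contribute to the second term. Let $\omega_Q$ be the weight of any edge in $Q$. The face between $Q$ and $Q'$ contributes at most
$$CJ\omega_Qs^{-1}|z_Q-z_{Q'}|\;s^{(d-1)/2}\,s^{1/2}|w|_{Q\cup Q'}\le CJ\omega_Q|z|_{Q\cup Q'}|w|_{Q\cup Q'}.$$
Summing over the faces gives the same bound as for the first term.

The third term is the form $S$ on the graph of cells, for the net flows $j_{QQ'}$ through the faces. These flows sum to zero at each cell and satisfy $|j_{QQ'}|\le CJ\omega_Qs^{d-2}$. By (21) and the last inequality in (22), this term is bounded by $CJH^{-d}E(z,z)^{1/2}E(w,w)^{1/2}$. ∎

**Lemma 5.** *The second part of Assumption 2 holds with $C_3=C\gamma^{d-1}$.*

*Proof.* By symmetry it is enough to bound $\max z$. For $0<t<\max z$, let $S_t=\{z>t\}$, and let $\Gamma_t$ be the set of edges $(x,y)$ with $x\in S_t$ and $y\notin S_t$. It is not empty, because $x_0\notin S_t$.

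Summing $L_b\rho=0$ over $S_t$ gives $\sum_{\Gamma_t}(c_{xy}-c_{yx})=0$. Hence
$$\sum_{S_t}Mz=\sum_{\Gamma_t}\bigl(c_{xy}(z(x)-t)+c_{yx}(t-z(y))\bigr).$$
Since $Mz+\operatorname{div}q\le0$ on $S_t$, we obtain

$$\sum_{\Gamma_t}\min(c_{xy},c_{yx})\,(z(x)-z(y))\le\frac\theta h\sum_{\Gamma_t}(\rho(x)+\rho(y)). \tag{23}$$

We call $|z(x)-z(y)|$ the jump of an edge. The set of levels $t$ for which a given edge belongs to $\Gamma_t$ has measure at most its jump.

If the grid is not fine, (23) and (19) show that every $\Gamma_t$ contains an edge with jump at most $C\theta\gamma h^2$. There are $dN$ edges, so $\max z\le C\theta\gamma h^{2-d}\le C\theta\gamma^{d-1}$.

On a fine grid, consider the $H^{-d}$ overlapping cubes $G$ of side $2H$ formed by $2^d$ cells. Every edge lies in at least one and at most $2^d$ of them. Let $\rho_G$ be a value of $\rho$ on $G$, and let $\Gamma_t^G$ be the part of $\Gamma_t$ lying in $G$. By (23) and (18),
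$$\sum_G\rho_G\sum_{\Gamma_t^G}(z(x)-z(y))\le C\theta h\sum_G\rho_G\,\#\Gamma_t^G .$$
So for every $t$ there is a cube $G$ for which $\Gamma_t^G$ is not empty and has mean jump at most $C\theta h$. We then say that $t$ *belongs to* $G$. In this case at least half of the edges of $\Gamma^G_t$ are *short*, meaning that their jump is at most $2C\theta h$. The weights play no further role.

Fix $G$ and let $n(t)=\min(\#(G\cap S_t),\#(G\setminus S_t))$. The isoperimetric inequality in a cubic grid (Bollobás and Leader [1991]) gives $\#\Gamma_t^G\ge c\,n(t)^{1-1/d}$.

For $i\ge0$, let $A_i$ be the set of levels $t$ belonging to $G$ for which $n(t)=\#(G\cap S_t)\in[2^i,2^{i+1})$. The sets $G\cap S_t$, $t\in A_i$, are nested, so their union has fewer than $2^{i+1}$ nodes. Therefore at most $C2^i$ edges occur in the sets $\Gamma_t^G$, $t\in A_i$. Integrating the number of short edges over $A_i$ gives
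$$c\,2^{i(1-1/d)}|A_i|\le C2^i\theta h,\qquad\text{that is,}\qquad|A_i|\le C2^{i/d}\theta h .$$
The same argument applies to the levels for which the minimum is attained by $G\setminus S_t$.

Summing over $2^i\le(2H/h)^d$, we find that the levels belonging to $G$ have measure at most $C\theta H$. Summing over the cubes gives $\max z\le C\theta H^{1-d}$. ∎

**Lemma 6.** *Assumption 3 holds with $C_4=C\gamma^d$.*

*Proof.* Let $e=u_{\sigma'}-u_\sigma\ge0$. Where $e>0$, (5) gives $L_be\le\sigma-\sigma'$. Where $e=0$, we have $L_be\le0$. Thus, at every node,
$$-\Delta e\le\sigma-\sigma'-\operatorname{div}(h^{-1}b_{xy}e(x)).$$
By (16) and the bound $D_s1\le Cs^{-1/2}$,
$$e=P_te+\int_0^tP_s(-\Delta e)\,ds\le P_te+t(\sigma-\sigma')+C\gamma\sqrt t\,\|e\|_\infty .$$
For $t\le1$ we have $P_te\le Ct^{-d/2}\|e\|_1$. This follows from (15) if $t\ge h^2$, and from $\|e\|_\infty\le h^{-d}\|e\|_1$ otherwise. Choosing $t=c\gamma^{-2}$ with $c$ small absorbs the last term and proves the lemma. ∎

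## 4 Multigrid method and its complexity

It remains to carry out the basic step. We count arithmetic operations and comparisons of real numbers, and evaluations of $\beta_{xy}$ and $\beta'_{xy}$. With the constants (13), we have $\ell\le C(\gamma+J)$.

**Lemma 7.** *A basic step can be performed in $N(\gamma J)^C$ operations.*

*Proof.* We consider the wider class of problems

$$\min_z\ \mathcal F(z),\qquad\mathcal F(z)=\tfrac12A(z)+\sum_xg_x(z(x)). \tag{24}$$

Here $A$ is a positive definite quadratic form whose matrix, also denoted by $A$, has nonpositive off-diagonal entries. Each $g_x$ is convex and piecewise linear, with at most $C\ell$ pieces, on a compact interval, and is $+\infty$ outside it.

*Direct solution.* A problem with $n$ unknowns can be solved exactly by monotone pivoting, in the manner of Chandrasekaran [1970]. Start at the left endpoints. We maintain $(Az)(x)+g_x'(z(x)-)\le0$ for all $x$, where the outward derivatives at the endpoints are infinite.

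Put $R(x)=(Az)(x)+g'_x(z(x)+)$ and $X=\{R\le0\}$. If $R=0$ on $X$, then $z$ is optimal. Otherwise move $z_X$ to $z_X-tA_{XX}^{-1}R_X$. Increase $t$ from $0$ until $t=1$, or a coordinate reaches its next breakpoint, or a new index enters $X$. The direction is nonnegative, and during the move $R_X$ is multiplied by $1-t$, so the maintained inequality is preserved.

An index leaves $X$ only on reaching a breakpoint, and the coordinates never decrease. Hence there are at most $Cn\ell$ moves, and the cost is at most $Cn^4\ell$. This proves the lemma if the grid is not fine.

*Levels.* On a fine grid, let $r$ be a power of $2$, to be fixed below, and let $m=r^2$. The nodes of level $i$ are the cubic blocks of side $h_i=m^ih$, for as long as $h_i\le H$. The coarsest level has at most $(2m\gamma)^d$ nodes, and there we use the direct solution.

Let $\varrho$ be equal on each cell to one of the values of $\rho$ there. On level $i$, define
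$$A_i(z)=\sum_{\text{edges}}\tfrac12(\varrho(x)+\varrho(y))(z(x)-z(y))^2+\tau_i\sum_x\varrho(x)z(x)^2,\qquad\tau_i=m^ih^2\tau .$$
On level $i\ge1$ we treat (24) with $A=A_i$. On level $0$ we take $A=h^2\|\cdot\|_\tau^2$, which is equivalent to $A_0$ by (18). On every level except the coarsest, $\tau_i\le C\gamma^2h_i^2\le C/m^2$.

We construct, recursively, a *cycle* which at least halves $\mathcal F(z)-\min\mathcal F$ for any feasible $z$.

*A majorant.* Let $e$ be a function on level $i$. Let $e'$ be a function on the blocks of $r^d$ nodes of this level, and $e''$ a function on level $i+1$. Both are extended by constants where necessary. Put
$$\mathcal Q(e,e',e'')=\sum_{\text{nodes}}\varrho\,(e-e')^2+r^{d-1}\sum_{\text{blocks}}\varrho\,(e'-e'')^2+m^{d-1}A_{i+1}(e'').$$
Writing $e=(e-e')+(e'-e'')+e''$ gives $A(e)\le C'\mathcal Q(e,e',e'')$. Conversely, if $e'$ and $e''$ are the block means of $e$, then (22) bounds the three terms of $\mathcal Q$ by $Cr^2A(e)$, $Cr^3A(e)$ and $CmA(e)$. For this choice, $C'\mathcal Q\le\chi A(e)$ with $\chi=C''r^3\ge1$. The constants $C'$ and $C''$ depend only on $d$, and not on $r$.

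For the current $z$, write $\mathcal F(z+e)-\mathcal F(z)=\frac12A(e)+G(e)$, where $G$ is separable and convex with $G(0)=0$. Let $-\mathcal E$ be the minimum of this expression, attained at $e^*$. The functional $\frac12C'\mathcal Q(e,e',e'')+G(e)$ is a majorant of it. Inserting $e^*/\chi$ and its block means shows that the minimum of the majorant is at most $-\mathcal E/\chi$.

*Elimination.* We minimize the majorant exactly over $e$ and then over $e'$. This requires only sums of convex piecewise quadratic functions of one variable, and the operation $g\mapsto\min_s\{g(s)+\frac\lambda2(s-\cdot)^2\}$. The latter produces a convex piecewise quadratic function with a $\lambda$-Lipschitz derivative, and increases the number of pieces by at most a bounded factor. The result is
$$\Psi(e'')=\tfrac12C'm^{d-1}A_{i+1}(e'')+\sum_yG_y(e''(y)),\qquad\Psi(0)\le0,\quad\min\Psi\le-\mathcal E/\chi .$$
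For fixed $r$, forming the $G_y$, and later recovering $e$ from $e''$, costs at most $C\ell^2$ operations per node. In the Euclidean norm, $\Psi$ is $\lambda_-$-strongly convex and has a $\lambda_+$-Lipschitz gradient, with $\lambda_\pm=e^{\pm C\ell}$.

*Compression.* Let $\mathcal E'=\Psi(0)-\min\Psi$ and $\zeta=\|\nabla\Psi(0)\|_\infty$. If $\zeta=0$, we take $e''=0$, which minimizes $\Psi$. Otherwise $\mathcal E'\ge\zeta^2/(2\lambda_+)$, and the minimizer of $\Psi$ has maximum norm at most $N\zeta/\lambda_-$.

Let $t_0=\zeta/(N\lambda_+)$ and $\tilde G_y=G_y-G_y(0)$. Let $\hat G_y$ be the piecewise linear interpolant of $\tilde G_y$ at $0,\pm t_0,\pm2t_0,\pm4t_0,\dots$, continued until $N\zeta/\lambda_-$ is passed, and $+\infty$ beyond. It is convex, has at most $C\ell$ pieces, and satisfies $\hat G_y\ge\tilde G_y$. Moreover,

$$\hat G_y(t/2)\le\tfrac12\tilde G_y(t)+\tfrac18\lambda_+t_0^2\quad\text{for }|t|\le N\zeta/\lambda_- . \tag{25}$$

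For $|t|<t_0$, this follows from convexity and the interpolation error bound. For $|t|\ge t_0$, there is an interpolation point $s$ between $t/2$ and $t$, and convexity gives $\hat G_y(t/2)\le\frac t{2s}\tilde G_y(s)\le\frac12\tilde G_y(t)$.

Let $\hat\Psi$ be $\Psi$ with $\hat G_y$ in place of $G_y$. Evaluating it at one half of the minimizer of $\Psi$ and using (25), we get $\min\hat\Psi\le-\mathcal E'/4$. Up to a constant factor, $\hat\Psi$ is a functional of the form (24) on level $i+1$, and $\hat\Psi(0)=0$. One cycle on that level, started at $0$, gives an $e''$ with $\hat\Psi(e'')\le-\mathcal E'/8$. Therefore
$$\Psi(e'')\le\Psi(0)-\mathcal E'/8\le\tfrac18\min\Psi\le-\mathcal E/(8\chi).$$
The corresponding correction $e$ multiplies the error in $\mathcal F$ by at most $1-1/(8\chi)$.

*The cycle and its cost.* A cycle consists of $\nu=\lceil8C''r^3\rceil$ such corrections, and it at least halves the error. Since $d\ge2$, we can fix $r$, depending only on $d$, so that $\nu\le r^{2d}/2=m^d/2$. Level $i$ has $Nm^{-id}$ nodes and is visited $\nu^i$ times. Including the direct solutions, a cycle on level $0$ thus costs at most $N(\gamma J)^C$ operations.

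To obtain (8), we first make one Euclidean projected gradient step from $z$, with step length the inverse of an upper bound $\lambda\le e^{C\ell}$ for the eigenvalues of $A$. Its result $z'$ satisfies
$$\mathcal F(z')-\mathcal F(z^*)\le\tfrac\lambda2\langle z-z^*,z-z^*\rangle\le e^{C\ell}A(z-z^*).$$
Every feasible $\hat z$ satisfies $\frac12A(\hat z-z^*)\le\mathcal F(\hat z)-\mathcal F(z^*)$. Hence $C\ell$ cycles started at $z'$ give (8). ∎

We can now state the main result.

**Theorem 3.** *Let $d\ge2$ and let the fluxes on the uniform grid satisfy (2). Let $f$ be arbitrary, and let the obstacles satisfy $0\le\varphi\le\psi\le1$, with $\varphi=\psi$ at one node at least. For any starting point in $K$ and any $0<\varepsilon<1$, Algorithm 2, with the basic steps of Lemma 7, computes $v\in K$ such that $\|v-u\|_\infty\le\varepsilon$. It uses at most $C\gamma_1\gamma^{2d-1}$ stages and at most*

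$$N(\gamma J)^C\bigl(\gamma_1\log(2\gamma_1)+\log(1/\varepsilon)\bigr)$$

*operations in exact arithmetic, where $C$ depends only on $d$.*

*Proof.* By Lemmas 3–6, Theorem 2 applies with the constants (13). By Lemma 7, an iteration of Algorithm 1 costs at most $N(\gamma J)^C$ operations. Step 1 makes $C(\ell+\log\gamma_1)$ basic steps, and the iterations in steps 2 and 3 are counted in Theorem 2. Step 4 needs $C(\gamma+\log(1/\varepsilon))$ iterations. Adding these costs proves the estimate. ∎

We return to (1), with scalar $a$ and with coefficients defined for $x$ in the torus and $s\in[0,1]$. Let $\bar x$ be the midpoint of the edge $xy$ and let $e_{xy}=(y-x)/h$. We discretize the left side of (1) at $x$ by

$$\sum_{y\sim x}\Bigl[\frac1{h^2}\int_{u(y)}^{u(x)}a(\bar x,s)\,ds+\frac1{2h}\bigl(B(x,u(x))+B(y,u(y))\bigr)\cdot e_{xy}\Bigr]. \tag{26}$$

Let $U_x(s)=\int_0^sa(x,t)\,dt$ be the Kirchhoff transformation. An evaluation of $a$, $B$, $\partial_sB$, $U_x$ or $U_x^{-1}$ counts as one operation.

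**Corollary 1.** *Let $0<\alpha\le a\le1$, and let $\nabla_xa$, $\partial_sa$, $\nabla_x\partial_sa$, $\partial_sB$ and $\partial_s^2B$ be bounded by $\Lambda\ge1$. Suppose that $\Lambda h\le\alpha/2$, and let $f$ and the obstacles be as in Theorem 3. Then the two-obstacle problem for (26) has a unique solution. For $0<\varepsilon<1$, it can be computed within $\varepsilon$ in the maximum norm in at most $N(\Lambda J/\alpha)^C\log(2/\varepsilon)$ operations.*

*Proof.* The substitution $w(x)=U_x(u(x))$ is increasing at each node. It therefore preserves the nodewise form of the inequality, and it maps $K$ to a box with obstacles in $[0,1]$. It turns (26) into $-\Delta w+T(w)$, where
$$\beta_{xy}(U_x(s))=\int_0^s\frac{a(\bar x,t)-a(x,t)}h\,dt+\tfrac12B(x,s)\cdot e_{xy}.$$
Differentiation gives $|\beta'_{xy}|\le\Lambda/\alpha$ and $|\beta''_{xy}|\le2\Lambda^2/\alpha^3$. Extending $\beta_{xy}$ by its tangent to all of $[0,1]$, we obtain (2) with $\gamma=4\Lambda/\alpha$ and $\gamma_1=2\Lambda^2/\alpha^3$. It remains to apply Lemma 1, and Theorem 3 with the accuracy $\alpha\varepsilon$. ∎

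*Remark 2.* Theorem 3 also covers one-obstacle problems and equations when the solution is known to satisfy $|u|\le R$, with $R\ge1$, and (2) holds on $[-R,R]$. We truncate the obstacles at $\pm R$ and map $[-R,R]$ affinely onto $[0,1]$. This leaves $\gamma$ unchanged and replaces $\gamma_1$ by $2R\gamma_1$.
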